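\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bs}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof of the Han-Kobayashi PDF-Binning Region for Discrete Memoryless Cognitive Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Vu give a seven-inequality achievable region for the discrete memoryless causal cognitive relay channel by combining partial decode-forward (PDF) relaying, Gelfand-Pinsker binning and Han-Kobayashi coding. We give a short, self-contained proof that the whole region is achievable. The messages are not split. Instead, each message selects its cloud centers by random hashing, from pools that may be larger than the message set. The pool sizes are explicit, and one union bound per receiver covers all wrong messages. The proof needs no Fourier-Motzkin elimination and no covering lemma. It also avoids a change of input distribution, which the rate-splitting argument needs in order to be complete. The same argument gives the half-duplex region.
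\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the causal cognitive relay channel (CRC), senders $S_1$ and $S_2$ transmit to receivers $T_1$ and $T_2$ over a shared medium, and $S_2$ overhears $S_1$. Whatever $S_2$ learns, it can both forward to $T_1$ and precode against for the benefit of $T_2$. The main theorem of Wu and Vu \cite[Theorem 2]{WV} combines these two operations with Han-Kobayashi (HK) coding. The result is called the HK-PDF-binning region.

Their proof splits the two messages into five parts, lists fourteen constraints on six rates, and appeals to Fourier-Motzkin elimination. The elimination in fact leaves conditions that are absent from the theorem, so a further argument is needed (Section~\ref{sec:compare}). These conditions arise because a part of a message cannot have a larger rate than the whole message. A hash of the message has no such restriction, and this is the basis of our proof.

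\subsection{Related work}

\emph{i) Relay channel:}
Block Markov decode-forward is due to Cover and El Gamal \cite{CE}, whose relay already forwards a random hash of the message. We use backward decoding as in Willems and van der Meulen \cite{WM}. In the distributed decode-forward scheme of Lim, Kim and Kim \cite{LKK}, relays decode auxiliary indices rather than message parts, as our relay does.

\emph{ii) Interference channel:}
Han and Kobayashi \cite{HK} combine rate splitting with joint decoding. Chong, Motani, Garg and El Gamal \cite{CMGE} reduce their region to seven inequalities, removing two further ones by varying the input distribution. It is known that the HK region can be reached without splitting messages. Kolte, \"Ozg\"ur and Permuter \cite{KOP} do so by multicoding, and Muramatsu \cite{Mur} by constrained-random-number generators and hash functions of the codewords. These two works are the closest to ours in method. Our cloud centers are assigned directly to the messages, so that the encoders do not have to search for them.

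\emph{iii) Cognitive channels and binning:}
Precoding against a known state is due to Gelfand and Pinsker \cite{GP}. We select the binned codeword by a race between exponential random variables. This device is the Poisson functional representation of Li and El Gamal \cite{LE}, and Li and Anantharam \cite{LA} use it in place of covering for channels with state. Mirmohseni, Akhbari and Aref \cite{MAA} study the causal cognitive channel with a finer message splitting. Lee and Chung \cite{LC} and Liu and Li \cite{LL} give coding theorems for general networks, which unify the error analysis but leave the reduction to an explicit region to each application.

\subsection{Summary of Main Results}

\subsubsection{Full-duplex case}
Theorem~\ref{thm:FD} establishes the region of \cite[Theorem 2]{WV} for every finite-alphabet channel and every admissible input distribution. The region is theirs, and our contribution is the proof. Three hashes replace the five message parts, and formula \eqref{eq:r} gives their rates.

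\subsubsection{Half-duplex case}
Theorem~\ref{thm:HD} establishes the region of \cite[Theorem 5]{WV}, again for finite alphabets, with the same formula and error bounds. We do not revisit the Gaussian computations in \cite{WV}.

\section{CRC Channel Models}

\subsection{Full- and half-duplex models}
All alphabets are finite, logarithms are to base 2, and $[N]=\{1,\dots,N\}$. The full-duplex CRC is a memoryless channel $p(y_1,y_2,y|x_1,x_2)$. The messages $w_1,w_2$ are independent and uniform. The input $x_1$ of $S_1$ depends on $w_1$. The input $x_2$ of $S_2$ depends on $w_2$ and on the past outputs $y$. Receiver $T_i$ estimates $w_i$ from the outputs $y_i$.

In the half-duplex CRC, $S_2$ listens for a fraction $\tau$ of the time, during which the channel is $p(y_{11},y_{21},y|x_{11})$. For the remaining fraction $\bar\tau=1-\tau$ the channel is $p(y_{12},y_{22}|x_{12},x_{22})$. Here the first subscript is the user and the second is the phase.

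A pair of nonnegative rates is \emph{achievable} if it can be approached arbitrarily closely by codes with vanishing average error probability. By time sharing, the achievable pairs form a convex set.

\subsection{Typical sequences}
Bold letters denote sequences of length $n$, and $p$ applied to sequences denotes the product law. Fix $\epsilon>0$. A tuple of sequences is \emph{typical} if each of its subtuples $\bs a$, corresponding to variables $A$, satisfies $|\log p(\bs a)+nH(A)|\le n\epsilon$. By the law of large numbers, an i.i.d.\ tuple is typical with probability tending to 1. For typical $(\bs a,\bs c,\bs d)$, four applications of the definition give
\begin{align}\label{eq:ratio}
\left|\log\frac{p(\bs a|\bs c,\bs d)}{p(\bs a|\bs c)}-nI(A;D|C)\right|\le 4n\epsilon .
\end{align}
Summing over $\bs a$ gives the following standard bound. For any fixed $(\bs c,\bs d)$, if $\tilde{\bs a}$ is drawn from $p(\cdot|\bs c)$, then
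\begin{align}\label{eq:pack}
\Pr\{(\tilde{\bs a},\bs c,\bs d)\text{ is typical}\}\le 2^{-n(I(A;D|C)-4\epsilon)} .
\end{align}

\section{Full-duplex HK-PDF-binning without rate splitting}

\subsection{The rate region and its proof}

We write $T,U,Z_1,Z_2,V$ for the variables $T_{10},U_{10},U_{11},U_{21},U_{22}$ of \cite{WV}. In each block, $T$ carries a hash of the current message of $S_1$, which both senders know. The variable $U$ tells $S_2$ the corresponding hash for the next block. The public variable $Z_i$ carries a hash of the message of $S_i$, and $V$ is binned against $T$.

\begin{thm}[{Wu and Vu \cite[Theorem 2]{WV}}]\label{thm:FD}
For a distribution on finite alphabets of the form
\begin{align}\label{eq:P}
P=p(t,u)\,p(z_1)\,p(z_2)\,p(x_1|t,u,z_1)\,p(v|t,z_2)\,p(x_2|t,z_2,v)\,p(y_1,y_2,y|x_1,x_2),
\end{align}
let
\begin{align*}
I_1&=I(V;T|Z_2), & I_2&=I(U;Y|T),\\
I_3&=I(X_1;Y_1|T,U,Z_1,Z_2), & I_4&=I(U,X_1;Y_1|T,Z_1,Z_2)+I(T;Y_1),\\
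I_5&=I(Z_1,X_1;Y_1|T,U,Z_2), & I_6&=I(U,Z_1,X_1;Y_1|T,Z_2)+I(T;Y_1),\\
I_7&=I(Z_2,X_1;Y_1|T,U,Z_1), & I_8&=I(U,Z_2,X_1;Y_1|T,Z_1)+I(T;Y_1),\\
I_9&=I(Z_1,Z_2,X_1;Y_1|T,U), & I_{10}&=I(T,U,Z_1,Z_2,X_1;Y_1),\\
I_{11}&=I(V;Y_2|Z_1,Z_2), & I_{12}&=I(Z_2,V;Y_2|Z_1),\\
I_{13}&=I(Z_1,V;Y_2|Z_2), & I_{14}&=I(Z_1,Z_2,V;Y_2),
\end{align*}
and
\begin{align*}
a_1&=\min\{I_2+I_3,I_4\}, & a_2&=I_{11}-I_1,\\
b_1&=\min\{I_2+I_5,I_6\}, & b_2&=I_{12}-I_1,\\
c_1&=\min\{I_2+I_7,I_8\}, & c_2&=I_{13}-I_1,\\
d_1&=\min\{I_2+I_9,I_{10}\}, & d_2&=I_{14}-I_1.
\end{align*}
Let $\mathcal R(P)$ consist of the pairs $R_1,R_2\ge0$ that satisfy, for $(i,j)=(1,2)$ and $(2,1)$,
\begin{subequations}\label{eq:region}
\begin{align}
R_i&\le b_i,\label{eq:ra}\\
R_1+R_2&\le c_1+c_2,\label{eq:rb}\\
R_1+R_2&\le a_i+d_j,\label{eq:rc}\\
2R_i+R_j&\le a_i+d_i+c_j.\label{eq:rd}
\end{align}
\end{subequations}
Then the convex hull of $\bigcup_P\mathcal R(P)$ is achievable for the full-duplex CRC.
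\end{thm}

\begin{rem}
Constant $Z_1,Z_2$ give the PDF-binning region of \cite[Theorem 1]{WV}. Constant $T,U$ with $V=X_2$ give the seven HK inequalities of \cite{CMGE}, without the time-sharing variable.
\end{rem}

\begin{proof}
Fix $P$ and $(R_1,R_2)\in\mathcal R(P)$. It suffices to achieve this pair.

\subsubsection{Hash rates}
Set
\begin{align}\label{eq:r}
r_0=I_2,\qquad r_i=\min\{d_j-R_j,\ d_i+c_j-R_1-R_2\}\quad\text{for }\{i,j\}=\{1,2\}.
\end{align}
The chain rule gives $a_j\le c_j$ and $b_j\le d_j$, so $r_i\ge0$ by \eqref{eq:ra} and \eqref{eq:rc}. Moreover,
\begin{align}\label{eq:four}
R_i\le r_i+a_i,\qquad R_i\le b_i,\qquad R_i+r_j\le r_i+c_i,\qquad R_i+r_j\le d_i .
\end{align}
The first inequality restates \eqref{eq:rc} and \eqref{eq:rd}, and the second is \eqref{eq:ra}. The last two hold because, by \eqref{eq:rb},
\begin{align*}
R_i+r_j&=\min\{d_i,\ d_j+c_i-R_j\}\\
&\le\min\{d_i+c_1+c_2-R_1-R_2,\ d_j+c_i-R_j\}=r_i+c_i .
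\end{align*}

Put $Z_0=(T,U)$, so that $Z_0,Z_1,Z_2$ are independent. For an index set $J$, write $Z_J=(Z_s)_{s\in J}$, $r(J)=\sum_{s\in J}r_s$, and
\begin{align*}
F(J)=I(Z_0,Z_1,Z_2,X_1;Y_1|Z_J),\qquad G(J)=I(Z_1,Z_2,V;Y_2|Z_J).
\end{align*}
These quantities are related to those of the theorem as follows:
\begin{align}\label{eq:table}
\begin{array}{r|cccc}
J & \{1,2\} & \{2\} & \{1\} & \emptyset\\ \hline
F(J\cup\{0\})= & I_3 & I_5 & I_7 & I_9\\
F(J)\ge & I_4 & I_6 & I_8 & I_{10}\\
G(J)= & I_{11} & I_{13} & I_{12} & I_{14}
\end{array}
\end{align}
The middle row uses $I(T;Y_1|Z_J)\ge I(T;Y_1)$, which holds because $T$ is independent of $(Z_1,Z_2)$. Hence \eqref{eq:four} yields
\begin{align}
R_1+r_2&\le r(J)+F(J) &&\text{for all }J\subseteq\{0,1,2\},\label{eq:F}\\
R_2+r_1+I_1&\le r(J)+G(J) &&\text{for all }J\subseteq\{1,2\}.\label{eq:G}
\end{align}

\subsubsection{Codebook generation}
For $i=1,2$, let
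\begin{align}\label{eq:sizes}
M_i=\lceil 2^{n(R_i-10\epsilon)}\rceil,\qquad N_0=\lceil 2^{n(r_0-5\epsilon)}\rceil,\qquad N_i=\lceil 2^{nr_i}\rceil,\qquad L=2^{n(I_1+5\epsilon)} .
\end{align}
Since $r_i\ge0$, we have $N_i\le 2\cdot2^{nr_i}$. We use $B$ blocks of length $n$, each with its own independent codebook and its own messages $w_i\in[M_i]$. Every draw below uses fresh randomness.
\begin{itemize}
\item Draw uniformly random maps $h_0:[M_1]\to[N_0]$, $h_1:[M_1]\to[N_1]$ and $h_2:[M_2]\to[N_2]$. These are the hashes.
\item For $k,k'\in[N_0]$, draw $\bs t(k)\sim p(\bs t)$ and $\bs u(k,k')\sim p(\bs u|\bs t(k))$, and write $\bs z_0(k,k')=(\bs t(k),\bs u(k,k'))$. For $i=1,2$ and $l\in[N_i]$, draw $\bs z_i(l)\sim p(\bs z_i)$.
\item For each $(w_1,k')$, draw $\bs x_1(w_1,k')\sim p\big(\bs x_1|\bs z_0(h_0(w_1),k'),\bs z_1(h_1(w_1))\big)$.
\item For each $w_2$ and each $\bs v\in\mathcal V^n$, draw an exponential variable $E(w_2,\bs v)$ of mean 1. The bin of $w_2$ is
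\begin{align*}
\mathcal B(w_2)=\big\{\bs v:\ E(w_2,\bs v)\le L\,p\big(\bs v|\bs z_2(h_2(w_2))\big)\big\}.
\end{align*}
\item For each $(w_2,k)$, let $\bs v(w_2,k)$ minimize $E(w_2,\bs v)/q(\bs v)$ over the support of $q(\bs v)=p\big(\bs v|\bs t(k),\bs z_2(h_2(w_2))\big)$. Draw $\bs x_2(w_2,k)\sim p\big(\bs x_2|\bs t(k),\bs z_2(h_2(w_2)),\bs v(w_2,k)\big)$.
\end{itemize}

\subsubsection{Encoding}
In each block, let $k=h_0(w_1)$, and let $k'$ be the value of $k$ in the next block. In block $B$ take $k'=1$. Sender $S_1$ knows all its messages in advance and transmits $\bs x_1(w_1,k')$. Sender $S_2$ transmits $\bs x_2(w_2,k)$, using the estimate of $k$ that it formed in the previous block. In block 1 we fix $w_1=1$, so that $k$ is known there. The rate of user $i$ is at least $\frac{B-1}{B}(R_i-10\epsilon)$.

\subsubsection{Decoding}
Each decoder outputs the unique candidate that passes its test, and outputs 1 if there is no unique such candidate.
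\begin{itemize}
\item At the end of each block, $S_2$ estimates $k'$. A candidate $\tilde k$ passes if $(\bs t(k),\bs u(k,\tilde k),\bs y)$ is typical.
\item $T_1$ decodes the blocks from last to first, computing $k'$ from the message it has just decoded. A candidate $\tilde w$ passes if, for some $l\in[N_2]$,
\begin{align*}
\big(\bs z_0(h_0(\tilde w),k'),\ \bs z_1(h_1(\tilde w)),\ \bs z_2(l),\ \bs x_1(\tilde w,k'),\ \bs y_1\big)\ \text{ is typical}.
\end{align*}
\item At $T_2$, a candidate $\tilde w$ passes if, for some $l\in[N_1]$ and some $\tilde{\bs v}\in\mathcal B(\tilde w)$,
\begin{align*}
\big(\bs z_1(l),\ \bs z_2(h_2(\tilde w)),\ \tilde{\bs v},\ \bs y_2\big)\ \text{ is typical}.
\end{align*}
\end{itemize}

\subsubsection{Error analysis}
Consider an aided system in which, in every block, $S_2$ is given the true $k$ and $T_1$ the true $k'$. Run it with the same codebooks, messages and channel noise as the actual system. If the aided system makes no error, neither does the actual one, by forward induction for $S_2$ and then backward induction for $T_1$. So it suffices to analyze one block of the aided system. We condition on $w_1,w_2,k'$, which are independent of the codebook of this block.

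\emph{i) The true candidates pass.}
Given $q$, the ratios $E(w_2,\bs v)/q(\bs v)$ are independent exponential variables whose rates $q(\bs v)$ sum to 1. Their minimizer therefore has law $q$, and their minimum is exponential of mean 1. Thus, for any values of the hashes, the true tuple
$(\bs t,\bs u,\bs z_1,\bs z_2,\bs x_1,\bs v,\bs x_2,\bs y_1,\bs y_2,\bs y)$
is exactly i.i.d.\ with law $P$. With probability tending to 1, it is typical and the minimum is at most $2^{n\epsilon}$. In that case \eqref{eq:ratio} gives
\begin{align*}
E(w_2,\bs v)\le 2^{n\epsilon}p(\bs v|\bs t,\bs z_2)\le L\,p(\bs v|\bs z_2).
\end{align*}
So $\bs v\in\mathcal B(w_2)$, and all three true candidates pass.

\emph{ii) Wrong candidates at $S_2$.}
For $\tilde k\ne k'$, the sequence $\bs u(k,\tilde k)$ has law $p(\cdot|\bs t)$ given the true tuple. By \eqref{eq:pack}, some wrong candidate passes with probability at most $(N_0-1)2^{-n(I_2-4\epsilon)}\le2^{-n\epsilon}$.

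\emph{iii) Wrong candidates at $T_1$.}
Fix $\tilde w\ne w_1$. By the union bound, we may replace ``some $l$'' by one independent uniform $l$ at the cost of a factor $N_2$. The index triple $(h_0(\tilde w),h_1(\tilde w),l)$ is then uniform and independent of the true triple $(h_0(w_1),h_1(w_1),h_2(w_2))$. The two triples agree in exactly the positions $J\subseteq\{0,1,2\}$ with probability at most $\prod_{s\in J}N_s^{-1}\le2^{-n(r(J)-5\epsilon)}$.

Condition on both triples and on the true tuple. For $s\in J$, the tested $\bs z_s$ is the true one. The other tested $\bs z_s$ are independent draws from $p(\bs z_s)$. The tested $\bs x_1$ is a fresh draw given the tested $\bs z_0$ and $\bs z_1$, since $\tilde w\neq w_1$. By \eqref{eq:P}, these new sequences have joint law $p(\bs z_{J^c},\bs x_1|\bs z_J)$. So \eqref{eq:pack} applies with mutual information $F(J)$. By \eqref{eq:F}, some wrong candidate passes with probability at most
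\begin{align}\label{eq:err1}
(M_1-1)\,N_2\sum_{J\subseteq\{0,1,2\}}2^{-n(r(J)+F(J)-9\epsilon)}\le16\cdot2^{-n\epsilon}.
\end{align}

\emph{iv) Wrong candidates at $T_2$.}
Fix $\tilde w\ne w_2$, and take $l$ uniform at the cost of a factor $N_1$. The variables $E(\tilde w,\cdot)$ are independent of the hashes, the pools $\bs z_1(\cdot),\bs z_2(\cdot)$ and the true tuple. Given these, any fixed $\tilde{\bs v}$ lies in $\mathcal B(\tilde w)$ with probability at most $L\,p(\tilde{\bs v}|\bs z_2(h_2(\tilde w)))$, since $1-e^{-x}\le x$. Summing over the $\tilde{\bs v}$ that make the tested tuple typical, we may replace the bin by one fresh draw $\tilde{\bs v}\sim p(\cdot|\bs z_2(h_2(\tilde w)))$ at the cost of a factor $L$.

The pair $(l,h_2(\tilde w))$ agrees with $(h_1(w_1),h_2(w_2))$ in exactly the positions $J\subseteq\{1,2\}$ with probability at most $2^{-nr(J)}$. Given both pairs and the true tuple, the new sequences have law $p(\bs z_{\{1,2\}\setminus J},\bs v|\bs z_J)$, because $p(z_1,z_2,v)=p(z_1)p(z_2)p(v|z_2)$. By \eqref{eq:pack} and \eqref{eq:G}, some wrong candidate passes with probability at most
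\begin{align}\label{eq:err2}
(M_2-1)\,N_1L\sum_{J\subseteq\{1,2\}}2^{-n(r(J)+G(J)-4\epsilon)}\le8\cdot2^{-n\epsilon}.
\end{align}

For fixed $B$ and $\epsilon$, the error probability averaged over codebooks thus tends to 0 as $n\to\infty$. Some deterministic choice of codebooks does at least as well. Letting $B\to\infty$ and $\epsilon\to0$ completes the proof.
\end{proof}

\begin{rem}
The proof never requires $r_0+r_1\le R_1$, $r_2\le R_2$ or $a_2\ge0$. Zero rates need no separate treatment either, because the bounds count only the $M_i-1$ or $N_0-1$ wrong candidates.
\end{rem}

\begin{rem}
Backward decoding is only a convenience, and the two-block delay of \cite{WV} can be kept. Let $k'=h_0(w_1)$, let $k$ be the previous block's $k'$ (initially 1), and fix $w_1$ in the last block instead of the first. Draw $\bs x_1(w_1,k)$ given $\bs z_0(k,h_0(w_1))$ and $\bs z_1(h_1(w_1))$. Receiver $T_1$ now decodes forward, knowing $k$. It applies its test to these sequences, and also requires $(\bs t(h_0(\tilde w)),\bs y_1)$ to be typical, with $\bs t(\cdot)$ and $\bs y_1$ taken from the next block. If $0\notin J$, the two tests involve fresh sequences from independent codebooks. Their bounds \eqref{eq:pack} multiply, and the mutual informations add up to exactly the entries $I_4,I_6,I_8,I_{10}$ of \eqref{eq:table}. These entries are all that \eqref{eq:F} used. Replacing $10\epsilon$ by $14\epsilon$ in $M_1$ absorbs the extra $4\epsilon$.
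\end{rem}

\subsection{Comparison with the rate-splitting proof}\label{sec:compare}

In \cite{WV}, $R_1=R_{10}+R_{11}+R_{12}$ and $R_2=R_{21}+R_{22}$, with all parts nonnegative. The constraints listed there imply $R_{10}+R_{12}\le a_1$, $R_{11}\le c_2$, $R_{22}\le a_2$ and $R_{21}\le c_1$. They therefore force
\begin{align}\label{eq:extra}
R_1\le a_1+c_2,\qquad R_2\le a_2+c_1,\qquad a_2\ge0 .
\end{align}
For a fixed $P$, \eqref{eq:extra} does not follow from \eqref{eq:region}. For example, let $X_1=Z_1$ and $X_2=Z_2$ be uniform bits, let $Y_1=(X_1,X_2)$ and $Y_2=X_2$, and let $T,U,V,Y$ be constant. Then $(a_1,b_1,c_1,d_1)=(0,1,1,2)$ and $(a_2,b_2,c_2,d_2)=(0,1,0,1)$. The pair $(\frac12,\frac12)$ lies in $\mathcal R(P)$, whereas \eqref{eq:extra} forces $R_1=0$.

A complete proof along the lines of \cite{WV} must therefore carry out the elimination and then recover such pairs from other input distributions, as \cite{CMGE} does for the interference channel. Formula \eqref{eq:r} replaces both steps. In the example it gives $r_1=\frac12$ and $r_2=1>R_2$, so $S_2$ simply has more cloud centers than messages.

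\section{Half-duplex HK-PDF-binning}

In the half-duplex mode, $S_2$ learns the hash $h_0(w_1)$ during the first phase, so one block suffices. Consider $\tau\in[0,1]$ and an input distribution
\begin{align}\label{eq:PHD}
p(x_{11})\,p(z_1)\,p(z_2)\,p(x_{12}|x_{11},z_1)\,p(v|x_{11},z_2)\,p(x_{22}|x_{11},z_2,v).
\end{align}
Put $Z_0=T=X_{11}$, $I_1=\bar\tau I(V;X_{11}|Z_2)$, $I_2=\tau I(X_{11};Y)$, and
\begin{align*}
F(J)&=\bar\tau I(Z_0,Z_1,Z_2,X_{12};Y_{12}|Z_J)+\mathbf 1\{0\notin J\}\,\tau I(X_{11};Y_{11}),\\
G(J)&=\bar\tau I(Z_1,Z_2,V;Y_{22}|Z_J).
\end{align*}
Define $I_3,\dots,I_{14}$ by \eqref{eq:table}, with equality in every row. These are the quantities of \cite[Theorem 5]{WV}, where the symbol $U_{12}$ in $I_3$ is read as $X_{12}$, as in the proof given there.

\begin{thm}[{Wu and Vu \cite[Theorem 5]{WV}}]\label{thm:HD}
With these values of $I_1,\dots,I_{14}$, the convex hull of the union of the regions \eqref{eq:region}, over $\tau\in[0,1]$ and all finite-alphabet distributions \eqref{eq:PHD}, is achievable for the half-duplex CRC.
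\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

\section{Conclusion}
We have proved the full- and half-duplex HK-PDF-binning regions for finite-alphabet channels by hashing the messages instead of splitting them. A wrong message is classified only by which cloud centers it shares with the true transmission. Since the hash rates need not add up to the message rates, one explicit choice reaches every point of the region with the given input distribution.

\appendices
\section{Proof of Theorem \ref{thm:HD}}

We again have $a_j\le c_j$ and $b_j\le d_j$, so the rates \eqref{eq:r} are nonnegative and satisfy \eqref{eq:F} and \eqref{eq:G}. Keep the sizes \eqref{eq:sizes}. Use one block, with phases of lengths $n_1=\lfloor\tau n\rfloor$ and $n_2=n-n_1$. Typicality in each phase refers to its own length, and empty sequences are typical. Rounding changes the bounds below only by constant factors.

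\subsection{Codebook generation}
For the second phase, generate the codebook of Theorem~\ref{thm:FD} with length $n_2$ and inputs $X_{12},X_{22}$, omitting $\bs u$ and $k'$. For the first phase, independently draw sequences $\bs x_{11}(k)\sim p(\bs x_{11})$ of length $n_1$, for $k\in[N_0]$.

\subsection{Encoding}
$S_1$ sends $\bs x_{11}(h_0(w_1))$ in the first phase. In the second phase both senders encode as before, with $S_2$ using its estimate of $k=h_0(w_1)$.

\subsection{Decoding}
$S_2$ looks for the unique $\tilde k$ such that $(\bs x_{11}(\tilde k),\bs y)$ is typical. The receivers apply their earlier tests to the second phase. In addition, $T_1$ requires $(\bs x_{11}(h_0(\tilde w)),\bs y_{11})$ to be typical.

As before, we analyze the system in which $S_2$ encodes with the true $k$. Given the hashes, the two phases are independent and the true tuple in each is i.i.d. So step i) shows that the true candidates pass with probability tending to 1. By \eqref{eq:pack}, a wrong $\tilde k$ passes with probability $O(2^{-n(I_2-4\epsilon)})$, which gives step ii).

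In step iii), if $0\notin J$, then $\bs x_{11}(h_0(\tilde w))$ is independent of $\bs y_{11}$ and of the second phase, given the hashes. The additional test then contributes a factor of at most $2^{-n_1(I(X_{11};Y_{11})-4\epsilon)}$. For every $J$, the conditional probability of passing is thus $O(2^{-n(F(J)-4\epsilon)})$. In step iv), the corresponding probability is $O(2^{-n(G(J)-4\epsilon)})$. Hence \eqref{eq:err1} and \eqref{eq:err2} hold up to constant factors. Letting $n\to\infty$ and then $\epsilon\to0$, and time sharing, proves the theorem. \qed

\end{document}
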